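\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\Var}{\mathbf{Var}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{asspt}[thm]{Assumption}
\newtheorem{obs}[thm]{Remark}

\title[High derivatives of deep neural networks]{Quantitative CLTs and Stable Limits for High Derivatives of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

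\begin{document}

\begin{abstract}
Each derivative of fixed order of a smooth fully connected network with Gaussian weights and width $n$ is within $O(1/n)$ of its infinite width limit. We determine how fast the order $q$ may grow with $n$. For a class of non-linearities containing tanh, the logistic function, softplus and SiLU, the threshold is $q=\log n$, at every fixed depth. When $q\sim\theta\log n$ with $\theta<1$, the total variation distance to the Gaussian is $n^{-\gamma(\theta)+o(1)}$ for an explicit exponent $\gamma$. The variance is lost across a window of size $\sqrt{\log n}$ around the threshold. When $\theta>1$, the rescaled derivative converges to a stable law of index $2/\theta$. We also show that all derivatives up to order $c\log n$ are jointly close to Gaussian in total variation.
\end{abstract}
\maketitle

\section{Introduction}

A wide neural network with random parameters is close to a Gaussian process, and so are its derivatives with respect to the input. This article is about the number of derivatives for which that statement is true. We begin with the model.

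\begin{definition}[Random Fully Connected Network]\label{d:net}
Let $L,n_0,n_{L+1}\ge1$, $n_1=\dots=n_L=n$, $C_b\ge0$, $C_W>0$ and $\sigma:\R\to\R$. For $x\in\R^{n_0}$ put
\[
z^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad z^{(\ell+1)}(x)=W^{(\ell+1)}\sigma(z^{(\ell)}(x))+b^{(\ell+1)}\in\R^{n_{\ell+1}},\quad 1\le \ell\le L,
\]
where $\sigma$ acts entrywise and the variables $W^{(\ell)}_{ij}\sim\mathcal N(0,C_W/n_{\ell-1})$, $b_i^{(\ell)}\sim\mathcal N(0,C_b)$ are independent.
\end{definition}

As $n\to\infty$, the output $z^{(L+1)}$ converges to a centered Gaussian field $\Gamma^{(L+1)}$ with i.i.d.\ components \cite{Neal,Hanin23}. Favaro, Hanin, Marinucci, Nourdin and Peccati found the rate of this convergence for derivatives. Here is a special case of their result.

\begin{thm}[{\cite[\S3.2]{FHMNP}}]\label{t:known}
Let $\sigma$ be smooth with polynomially bounded derivatives. Fix an input $x\neq0$, a directional derivative $V$ and an order $q$ such that $V^q\Gamma_1^{(L+1)}(x)$ has positive variance. Then
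\[
d_{TV}\big(V^qz_1^{(L+1)}(x),\,V^q\Gamma_1^{(L+1)}(x)\big)\le C_q\,n^{-1}.
\]
\end{thm}

The order $q$ is arbitrary here, and it enters only through an unspecified constant. We ask:
\begin{equation}\label{e:question}
\textbf{Question: }\text{How many derivatives of a network of width $n$ are Gaussian?}
\end{equation}
There are two reasons to want an answer.
\begin{itemize}
\item The smoothness of the limiting field is often used as a proxy for that of the network. For smooth $\sigma$, smoothness is measured by the growth of high derivatives, so \eqref{e:question} asks how far the proxy can be trusted.
\item A derivative of order $q$ is a limit of linear combinations of $q+1$ values. Hence \eqref{e:question} limits the number of inputs in any CLT that is uniform in their positions.
\end{itemize}

\subsection{Informal Overview of Results}
We treat non-linearities whose derivative has a pair of complex poles, such as tanh. The answer to \eqref{e:question} is then $\log n$, with leading constant one, whatever the depth, the input and the variances $C_b,C_W$.
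\begin{enumerate}
\item \textbf{Sharp rates below the threshold.} For $q\sim\theta\log n$ with $\theta<1$, we find the exact polynomial rate in total variation. It is $4^q/n$ up to $\theta=1/(1+\log2)$, where its form changes. See Theorem \ref{t:rate}.
\item \textbf{Critical window and stable limits.} The CLT with the infinite width variance holds if and only if $(\log n-q)/\sqrt{\log n}\to+\infty$. For $\theta>1$ the limit is stable of index $2/\theta$, although all weights are Gaussian. See Theorem \ref{t:limit}.
\item \textbf{Joint laws.} The vector of all derivatives up to order $q$ is within $C^q/n$ of its limit. On the other hand, $(1+o(1))\log n$ function values can tell the network from its limit. See Theorem \ref{t:jet}.
\end{enumerate}

The mechanism is as follows. A neuron whose pre-activation crosses zero with a large slope creates a complex singularity near the input. At infinite width, the variance of the $q$-th derivative comes from slopes of order $\sqrt q$, which have probability about $e^{-q}$. A layer contains such neurons only if $q<\log n$.

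In a deep network, the $q$-th derivative of a neuron involves all lower derivatives of its pre-activation, and their conditional variances are no longer concentrated past the threshold. Our main technical result, Proposition \ref{p:neuron}, shows that only two contributions matter: one inherited linearly from the previous layer, and one from the neuron's own nearest singularity. We find the law of that singularity by the Kac--Rice formula in the complex plane.

\subsection{Outline for Remainder of Article}
The hypotheses are in \S\ref{s:ass} and the theorems in \S\ref{s:main}. We discuss earlier work in \S\ref{s:related}. Single neurons are analyzed in \S\ref{s:prep}, and \S\ref{s:proofs} carries those estimates through the layers.

\section{Assumptions and Definitions}\label{s:ass}

Write $\sigma_k=\sigma^{(k)}/k!$ and $\ii=\sqrt{-1}$.

\begin{definition}[Activations with Poles]\label{d:sigma}
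Let $\rho>0$ and let $m\ge1$ be an integer. A smooth $\sigma:\R\to\R$ is of \textbf{type $(\rho,m)$} if
\begin{enumerate}
\item[(a)] for some $C$, one has $|\sigma_k(y)|\le Ck^C|\ii\rho-y|^{1-k}$ for all $k\ge1$ and $y\in\R$;
\item[(b)] $\sigma'$ extends meromorphically to a neighborhood of the disc $|w|\le\rho$, where its only poles are $\pm\ii\rho$, both of order $m$.
\end{enumerate}
\end{definition}

\begin{obs}
The logistic function $s(y)=(1+e^{-y})^{-1}$ has $s_k(y)=-\sum_w(w-y)^{-k-1}$ for $k\ge1$, the sum running over odd multiples of $\ii\pi$. Hence $|s_k(y)|\le C|\ii\pi-y|^{-k}$ for all $k\ge0$. It follows that $s$ and SiLU, $y\mapsto ys(y)$, are of type $(\pi,2)$, softplus is of type $(\pi,1)$, and tanh is of type $(\pi/2,2)$. Similarly arctan is of type $(1,1)$.
\end{obs}

\begin{asspt}\label{a:main}
The network is that of Definition \ref{d:net}, with $\sigma$ of type $(\rho,m)$. We fix $x,v\in\R^{n_0}$ with $v\ne0$ and set $V=v\cdot\nabla$. Either $C_b>0$, or $x$ and $v$ are linearly independent.
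\end{asspt}

This assumption holds throughout. Constants $c,C>0$ may change from line to line and depend on all these data, but never on $n$ or $q$.

For a formal series $a(t)=\sum_ka_kt^k$, let $F_k(a)=[t^k]\sigma(a(t))$ be the $k$-th coefficient of $\sigma\circ a$. Thus $F_0(a)=\sigma(a_0)$ and
\begin{equation}\label{e:faa}
F_k(a)=\sum_{j=1}^k\sigma_j(a_0)\sum_{\substack{i_1+\dots+i_j=k\\ i_1,\dots,i_j\ge1}}a_{i_1}\cdots a_{i_j},\qquad k\ge1 .
\end{equation}
Let $a^{(\ell,j)}$ be the Taylor series of $t\mapsto z_j^{(\ell)}(x+tv)$, and let $\cF^{(\ell)}$ be generated by the parameters of the first $\ell$ layers. Given $\cF^{(\ell-1)}$, the series $a^{(\ell,j)}$ are i.i.d.\ centered Gaussian. Denote the conditional covariance matrix of their coefficients by $S^{(\ell)}$ and its infinite width counterpart by $K^{(\ell)}$. Then $S^{(1)}=K^{(1)}$ vanishes outside the indices $0,1$, and
\begin{align}
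S^{(\ell+1)}_{ik}&=C_b\one_{i=k=0}+\frac{C_W}n\sum_{j=1}^nF_i(a^{(\ell,j)})F_k(a^{(\ell,j)}),\label{e:rec}\\
K^{(\ell+1)}&=\Phi(K^{(\ell)}),\qquad \Phi(S)_{ik}:=C_b\one_{i=k=0}+C_W\E_{a\sim\mathcal N(0,S)}[F_i(a)F_k(a)].\notag
\end{align}
By Assumption \ref{a:main}, the pair $(a_0,a_1)$ is non-degenerate under $K^{(1)}$. This passes to every $K^{(\ell)}$, because $\sigma(a_0)$ and $\sigma'(a_0)a_1$ are then linearly independent in $L^2$. So the following numbers are positive:
\[
\nu_\ell=K^{(\ell)}_{11}-\frac{(K_{01}^{(\ell)})^2}{K^{(\ell)}_{00}},\quad \nu_*=\max_{1\le\ell\le L}\nu_\ell,\quad B=\frac{\sqrt{2\nu_*}}{\rho},\quad \chi_\ell=C_W\E_{a\sim\mathcal N(0,K^{(\ell)})}[\sigma'(a_0)^2].
\]

\section{Main Results}\label{s:main}

\subsection{Notation and Setting for Main Results}
Let $N$ be a standard Gaussian variable, and put
\[
\varsigma_q^2=\Var\big(V^q\Gamma_1^{(L+1)}(x)\big)=(q!)^2K^{(L+1)}_{qq},\qquad Z_q=\varsigma_q^{-1}\,V^qz^{(L+1)}(x)\in\R^{n_{L+1}}.
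\]
We write $Z_{q,1}$ for the first coordinate. Every $\varsigma_q$ is positive, by Lemma \ref{l:eig}. Its size is as follows.

\begin{thm}\label{t:var}
There is $C_*>0$ such that $\varsigma_q^2\sim C_*\,q^{2m-5}B^{2q}(q!)^3$ as $q\to\infty$.
\end{thm}

By Borel--Cantelli, the Taylor series of the limiting field along $x+tv$ therefore has radius of convergence zero almost surely. Every finite network, in contrast, is analytic.

\subsection{One-dimensional bounds}
For $0\le\theta<1$ define
\[
\gamma(\theta)=\max_{1\le p\le2}\,(p-1-\theta p\log p)=
\begin{cases}1-\theta\log4,&\theta\le\frac1{1+\log2},\\[2pt] \theta e^{1/\theta-1}-1,&\theta\ge\frac1{1+\log 2}.\end{cases}
\]
This function decreases from $1$ to $0$.

\begin{thm}\label{t:rate}
\begin{enumerate}
\item[\bf(1)] For every $\eta>0$ there is $C_\eta$ such that, for all $n,q\ge1$,
\[
d_{TV}(Z_{q,1},N)\le C_\eta e^{\eta q}\min_{1\le p\le2}n^{1-p}p^{pq}.
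\]
\item[\bf(2)] If $q\to\infty$ and $q/\log n\to\theta\in[0,1)$, then
\[
d_{TV}(Z_{q,1},N)=n^{-\gamma(\theta)+o(1)}.
\]
The lower bound remains true if $N$ is replaced by any sequence of centered Gaussians.
\end{enumerate}
\end{thm}

In particular, the constant in Theorem \ref{t:known} can be taken to be $(4+o(1))^q$, and $4$ cannot be lowered.

\subsection{Limit laws at and beyond the threshold}
Define $\tau_n$ by $\tau_ne^{\tau_n}=n$, so that $\tau_n=\log n-\log\log n+o(1)$. Put
\[
\varpi_{n,q}=\PP\big(\mathrm{Poisson}(\tau_n)\ge q\big).
\]
This number measures the fraction of the variance $\varsigma_q^2$ that a typical network of width $n$ retains.

\begin{thm}\label{t:limit}
Let $n\to\infty$ and $q=q(n)\to\infty$.
\begin{enumerate}
\item[\bf(1)] If $q/\log n\to\theta\in[0,1]$, then $Z_q/\sqrt{\varpi_{n,q}}$ converges in law to $\mathcal N(0,\mathrm{Id})$.
\item[\bf(2)] If $q/\log n\to\theta\in(1,\infty)$, then $Z_q/\sqrt{\varpi_{n,q}}$ converges to the isotropic stable law with characteristic function $\exp(-c_\theta|\xi|^{2/\theta})$, for some $c_\theta>0$.
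\item[\bf(3)] If $(q-\log n)/\sqrt{\log n}\to s\in[-\infty,\infty]$, then $Z_q$ converges in law to $\mathcal N\big(0,\PP(N>s)\,\mathrm{Id}\big)$.
\end{enumerate}
\end{thm}

Thus exactly half of the variance survives at $q=\lfloor\log n\rfloor$. In case {\bf(2)}, the output neurons are no longer asymptotically independent.

\subsection{Finite-dimensional bounds}
Let $d_c$ denote the convex distance, that is, the largest discrepancy between two laws on convex sets.

\begin{thm}\label{t:jet}
\begin{enumerate}
\item[\bf(1)] There is $C$ such that, for all $n,q\ge1$,
\[
d_{TV}\Big(\big(V^kz^{(L+1)}(x)\big)_{0\le k\le q},\ \big(V^k\Gamma^{(L+1)}(x)\big)_{0\le k\le q}\Big)\le C^q/n .
\]
\item[\bf(2)] If $(q-\log n)/\sqrt{\log n}\to+\infty$, this distance tends to $1$. Moreover, there are $h_n\to0$ such that, with $x_j=x+jh_nv$,
\[
d_c\Big(\big(z_1^{(L+1)}(x_j)\big)_{0\le j\le q},\ \big(\Gamma_1^{(L+1)}(x_j)\big)_{0\le j\le q}\Big)\to1 .
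\]
\end{enumerate}
\end{thm}

\begin{obs}
(a) By Point {\bf(2)}, no bound on $d_c$ of the form $M^Cn^{-c}$ holds uniformly over sets of $M$ inputs in a ball. The prefactor of the polynomial dimension dependence discussed in \cite[\S3.3]{FHMNP} must therefore depend on the positions of the inputs.

(b) Joint Gaussianity is lost at an order between $c\log n$ and $(1+o(1))\log n$. We do not determine the constant. We also leave open entire activations such as GELU, which Definition \ref{d:sigma} excludes.
\end{obs}

\section{Related Work}\label{s:related}

The closest results are Theorem \ref{t:known}, which rests on Hanin's cumulant estimates \cite{Hanin24}, and its multivariate extension by Celli and Peccati \cite{CP}. The latter gives the rate $1/n$ in total variation for a fixed family of derivatives with non-degenerate limiting covariance. For function values, Trevisan \cite{Trevisan} obtained this rate in Wasserstein distance, and corrections of higher order appear in \cite{Celli,NO}. The order of differentiation is fixed in all these works. For our activations and derivatives along a line, Theorem \ref{t:jet} allows the order to grow, and proves the non-degeneracy that \cite{CP} assumes.

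Singh and Singh \cite{SS} study how the variances of the first three derivatives evolve with depth at infinite width. Dick, Feischl and Zehetgruber \cite{DFZ} prove high probability upper bounds on square-free mixed derivatives of tanh networks, explicit in the order, but do not study their law. Stable limits of wide networks are known when the weights are themselves heavy tailed \cite{Neal,FFP}. We know of no earlier limit theorem for derivatives of growing order.

The passage from a law of large numbers to a stable law is classical for sums of high powers or exponentials of i.i.d.\ variables. See Schlather \cite{Schlather}, Ben Arous, Bogachev and Molchanov \cite{BBM}, and, for the random energy model, Bovier, Kurkova and L\"owe \cite{BKL}, where the factor $1/2$ at criticality also appears. For $L=1$ the conditional variance of $Z_q$ is a sum of a similar kind, and Step 3 of \S\ref{s:limit} follows the method of these papers. The new part is the reduction of a deep network to such sums. It uses two further classical ideas: Taylor coefficients are governed by the nearest singularity \cite{FS}, and compositions of rapidly divergent series are governed by their extreme terms \cite{Bender}.

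\section{Preparatory results}\label{s:prep}

\subsection{Gaussian mixtures}
The next lemma is a dimension-free variant of \cite[\S5.2]{FHMNP} and \cite[Theorem 3]{CP}.

\begin{lemma}\label{l:mix}
Suppose that, given a $\sigma$-field $\cF$, the vector $Z$ has law $\mathcal N(0,\mathrm{Id}+\Delta)$. For every $\cG\in\cF$,
\[
d_{TV}(Z,\mathcal N(0,\mathrm{Id}))\le\PP(\cG^c)+C\|\E[\Delta;\cG]\|_{HS}+C\,\E[\|\Delta\|^2_{HS};\cG],
\]
where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $\mu_\Delta=\mathcal N(0,\mathrm{Id}+\Delta)$ and $l_\Delta(y)=\frac12(y^T\Delta y-\mathrm{Tr}\,\Delta)$, so that $\|l_\Delta\|^2_{L^2(\mu_0)}=\frac12\|\Delta\|_{HS}^2$. If $\|\Delta\|_{HS}\le\frac12$, then $d\mu_\Delta/d\mu_0$ has squared $L^2(\mu_0)$ norm
\[
\det(\mathrm{Id}-\Delta^2)^{-1/2}=1+\tfrac12\|\Delta\|_{HS}^2+O(\|\Delta\|_{HS}^4).
\]
Its projection on polynomials of degree at most $2$ is $1+l_\Delta$. By Pythagoras, the measure $\mu_\Delta-(1+l_\Delta)\mu_0$ has total variation at most $C\|\Delta\|_{HS}^2$. For larger $\Delta$ this bound is trivial. Integrate over $\cG$ and use the linearity of $l_\Delta$ in $\Delta$.
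\end{proof}

\subsection{Truncated factorials}
Fix $\Theta\ge1$. For $\tau\in[1,\infty]$ put
\[
I_k=\int_0^\tau y^ke^{-y}dy,\qquad \omega_k^2=B^{2k}I_k/I_0,\qquad w_k^2=k^{2m-4}B^{2k}I_{k-1}\quad(k\ge1).
\]
We will take $\tau=\infty$, where $I_k=k!$, or $\tau=\tau_n$. Constants are uniform in $\tau$.

\begin{lemma}\label{l:w}
As long as all indices are at most $\Theta\tau$, the ratios $d_k=\omega_k/\omega_{k-1}$ are nondecreasing and satisfy $c\sqrt k\le d_k\le B\sqrt k$. In particular $\omega_i\omega_j\le\omega_{i+j}$ and $w_k\asymp k^{m-5/2}\omega_k$. Moreover, for $e_1,\dots,e_r\ge1$ and fixed $\varepsilon\in(0,1)$,
\begin{align}
\omega_j\,\omega_{e_1}\cdots\omega_{e_r}&\le C^r(r!)^{-1/2}\,\omega_{j+e_1+\dots+e_r},\label{e:w1}\\
\omega_i\,\omega_{q-i}&\le Cq^{-1/2}e^{-ci}\,\omega_q\qquad\text{for }1\le i\le(1-\varepsilon)q.\label{e:w2}
\end{align}
\end{lemma}

\begin{proof}
The number $d_k^2/B^2$ is the mean of the density proportional to $y^{k-1}e^{-y}$ on $[0,\tau]$. It increases with $k$ and is at most $k$. It is at least $\min(k-1,\tau)/2$, because the density increases up to $k-1$. Also $d_1\ge c$.

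By monotonicity of $d_k$, the ratio $\omega_{j+\sum e_s}/(\omega_j\prod\omega_{e_s})$ is nondecreasing in each variable. It is thus at least $\omega_r/\omega_1^r$, which gives \eqref{e:w1}. Finally,
\[
\frac{\omega_q}{\omega_i\omega_{q-i}}=\prod_{s=1}^i\frac{d_{q-i+s}}{d_s}\ge\prod_{s=1}^i\max\big(1,c\sqrt{\varepsilon q/s}\big).
\]
The first factor is of order $\sqrt q$, and the factors with $s\le c^2\varepsilon q/4$ are at least $2$. This gives \eqref{e:w2}.
\end{proof}

\subsection{A majorant}
For the rest of \S\ref{s:prep}, fix a layer $\ell\le L$ and a constant $H\ge1$. Let $q\le\Theta\tau$ be larger than a suitable constant $q_0$. Call a covariance matrix $S$ \textbf{$(q,\tau)$-admissible} if
\[
|S_{ik}-K_{ik}^{(\ell)}|\le q^{-2}\quad(0\le i,k\le3),\qquad S_{kk}\le Hk^H\omega_k^2\quad(1\le k\le q).
\]
Such a matrix is also $(k,\tau)$-admissible for $q_0\le k\le q$. We take $a\sim\mathcal N(0,S)$, and all estimates are uniform over admissible $S$. The exponent $p$ lies in $[1,3]$ if $\tau=\infty$, and equals $1$ if $\tau<\infty$. Put
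\[
R=|\ii\rho-a_0|,\qquad M=\frac{a_1^2}{B^2R^2},\qquad T=\{M\le\tau+\tau^{2/3}\}.
\]
Write $a_1=\lambda a_0+\tilde a$ with $\tilde a$ independent of $a_0$. Then $\lambda$ is bounded and
\begin{equation}\label{e:M}
B\sqrt M\le|\lambda|+|\tilde a|/R,\qquad \Var(\tilde a)=\nu_\ell+O(q^{-2}).
\end{equation}
Since $B^2\rho^2=2\nu_*$, it follows that for every $\eta>0$ and all large $q$,
\begin{equation}\label{e:tail}
\PP(M>y)\le C_\eta e^{-(1-\eta)y},\qquad y\ge0.
\end{equation}
Let $\widehat F_k(a)$ be the sum \eqref{e:faa} with $\sigma_j(a_0)$ replaced by $R^{-j}$ and each $a_i$ by $|a_i|$.

\begin{lemma}\label{l:maj}
Let $\xi$ be $1$ or a standard Gaussian variable, possibly dependent on $a$. For every $\eta>0$ and $1\le k\le q$,
\[
\|\xi\,\widehat F_k(a)\one_T\|_{2p}\le C_\eta e^{\eta k}p^{k/2}\omega_k .
\]
The same bound holds for $\|\one_T\,[t^k]\sigma^{(r)}(a(t))\|_{2p}$ when $0\le r\le4$ and $0\le k\le q$.
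\end{lemma}

\begin{proof}
We may assume that $q$ is large in terms of $\eta$, and we may replace $\eta$ by a fixed multiple of itself. By \eqref{e:tail} and $(1-\eta)(\tau+\tau^{2/3})\le\tau$, we have $\E[M^s;T]\le C_\eta s(1-\eta)^{-s}I_{s-1}$. Take $s=p(j+1)$, and use Stirling's formula if $p>1$. This gives
\[
\|\one_T\,a_1/R\|_{2p(j+1)}\le\mu_j,\qquad\text{where }\ \mu_j^{j+1}:=C_\eta e^{\eta j}p^{j/2}\omega_j .
\]
Lemma \ref{l:w} shows that $\mu_j\ge c\sqrt j$. Hence, for $i\ge2$,
\[
\|a_i/R\|_{2p(j+1)}\le C\sqrt{jS_{ii}}\le C_\eta\,\mu_j\,e^{\eta(i-1)}\omega_{i-1}.
\]
Consider a composition $i_1+\dots+i_j=k$ with exactly $r$ parts larger than $1$. By H\"older's inequality with $j+1$ factors and \eqref{e:w1}, it contributes at most
\[
C_\eta^{r+1}e^{\eta k}p^{k/2}\,\omega_j\prod_{i_s\ge2}\omega_{i_s-1}\le C_\eta^{r+1}(r!)^{-1/2}e^{\eta k}p^{k/2}\omega_k .
\]
Such a composition is determined by the $2r$ endpoints in $\{1,\dots,k\}$ of its long parts. So there are at most $\binom k{2r}$ of them. Since $C_\eta^r(r!)^{-1/2}\le C'_\eta\eta^{2r}$ and $\sum_r\binom k{2r}\eta^{2r}\le e^{\eta k}$, the first claim follows. The second is trivial for $k=0$. For $k\ge1$ it follows from the first, because Definition \ref{d:sigma}(a) gives $|[t^k]\sigma^{(r)}(a(t))|\le Ck^C(\rho+|a_0|)\widehat F_k(a)$.
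\end{proof}

\subsection{High derivatives of one neuron}
Put $u_*=\min(q,\tau)\in[q/\Theta,q]$. Below, $\|\cdot\|_{BL}$ is the sum of the supremum norm and the Lipschitz constant.

\begin{prop}\label{p:neuron}
There are an event $\cC$ and random variables $u\in[u_*/3,7q]$ and $J\in[0,C]$, defined on $\cC$, such that
\begin{equation}\label{e:dec}
F_q(a)=G+\sigma'(a_0)a_q\one_{\cC^c}+\cE,\qquad G^2=q^{2m-4}(B^2u)^qJ\,\one_\cC,
\end{equation}
with the following properties as $q\to\infty$.
\begin{enumerate}
\item[\bf(1)] The error satisfies
\[
\|\cE\one_T\|_2\le Cw_q\Big(e^{-cq}+q^{-1/2}\sum_{i=1}^{q-1}e^{-ci}\,\frac{\sqrt{S_{q-i,q-i}}}{w_{q-i}}\Big).
\]
If $\tau=\infty$ and $p\in(1,3]$ is fixed, then $\|\cE\|_{2p}\le Ce^{-cq}p^{q/2}w_q$.
\item[\bf(2)] $\PP(\cC,\,u\in dy)\le Cy^{-1}e^{-y}dy$. In particular, $\PP(\cC)\le Ce^{-cq}$.
\item[\bf(3)] For bounded measurable $g$ on $[u_*/3,7q]\times[0,C]$,
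\[
\E[g(u,J);\cC]=\int_{u_*/3}^{7q}\Big(c_\ell\,\E g(y,J_\infty)+o(1)\|g(y,\cdot)\|_{BL}\Big)\frac{e^{-y}}y\,dy+O\big(e^{-q^{1.1}}\sup|g|\big).
\]
Here the $o(1)$ is uniform, and $J_\infty$ is a bounded, a.s.\ positive variable whose law depends only on $\sigma$. The constant $c_\ell$ is determined by $\sigma$, $K^{(\ell)}$ and $\nu_*$. It is positive if $\nu_\ell=\nu_*$ and zero otherwise.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: removing long parts.} Let $\varepsilon=1/(400\Theta)$ and $P(t)=\sum_{k\le\varepsilon q}a_kt^k$. The difference $F_q(a)-F_q(P)$ collects the compositions in \eqref{e:faa} having a part larger than $\varepsilon q$. Singling out one such part gives
\[
|F_q(a)-F_q(P)-\sigma'(a_0)a_q|\le C\sum_{1\le i<(1-\varepsilon)q}i^C|a_{q-i}|\,\widehat F_i(a).
\]
By Lemma \ref{l:maj}, the $L^{2p}$ norm of this on $T$ is at most
\[
C_\eta\sum_{1\le i<(1-\varepsilon)q}e^{\eta i}p^{i/2}\omega_i\sqrt{S_{q-i,q-i}}.
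\]
By \eqref{e:w2}, with $\eta$ small, this sum obeys both bounds in {\bf(1)}. For $p>1$ we use here that $p^{i/2}\le p^{(1-\varepsilon)q/2}$.

\smallskip
\emph{Step 2: the nearest singularity.} Let $r_0=10/(B\sqrt{u_*})$ and
\[
\cB=\{|a_k|\le q^{3/5}\sqrt{S_{kk}}\text{ for }0\le k\le q\},\qquad \PP(\cB^c)\le2(q+1)e^{-q^{6/5}/2}.
\]
We have $\omega_k\le(B\sqrt k)^k$, and $B\sqrt k\,r_0\le\frac12$ for $k\le\varepsilon q$. Therefore, on $\cB$,
\begin{equation}\label{e:lin}
\sum_{2\le k\le\varepsilon q}|a_k|r_0^k\le\delta_q:=Cq^{-2/5}.
\end{equation}
Suppose in addition that $|a_0|\le\rho$ and $|a_1|r_0\ge4\rho$. By Rouch\'e's theorem, for $|w|<2\rho$ the equation $P(t)=w$ has exactly one solution $t(w)$ in $|t|<r_0$. It is holomorphic in $w$, and
\begin{equation}\label{e:inv}
a_1t(w)=w-a_0+O(\delta_q).
\end{equation}

Choose $\rho_1\in(\rho,2\rho)$ so that Definition \ref{d:sigma}(b) holds on $|w|\le\rho_1$. Choose $\varphi_0\in(0,\pi/8)$ with $\rho_1-\rho\tan\varphi_0>\rho/\cos\varphi_0$, and let
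\[
\Omega=\Big\{\frac{\sin\varphi\pm\ii\cos\varphi}{B\sqrt u}:\ |\varphi|\le\varphi_0,\ \frac{u_*}3\le u\le7q\Big\}.
\]
If $\nu_\ell<\nu_*$, set $\cC=\emptyset$. Otherwise let $\cC$ be the event that $\cB$ holds and $P(\zeta)=\ii\rho$ for some $\zeta\in\Omega$. On $\cC$, the imaginary and real parts of $a_0+a_1\zeta=\ii\rho+O(\delta_q)$ give
\[
|a_1|r_0\ge5\rho,\qquad |a_0|\le\rho|\tan\varphi|+O(\delta_q).
\]
So \eqref{e:inv} applies and $\zeta=t(\ii\rho)$ is unique. We let $(u,\varphi)$ be its coordinates and put $G=F_q(P)\one_\cC$.

Conversely, \eqref{e:inv} shows that $\cC$ holds whenever $\cB$ holds and
\begin{equation}\label{e:core}
\nu_\ell=\nu_*,\qquad |a_0|\le\rho\tan(\varphi_0/2),\qquad u_*/2\le M\le6q.
\end{equation}

\smallskip
\emph{Step 3: $F_q(P)$ is negligible off $\cC$.} On $\cB$, take $r=\min(r_0,(R-\delta_q)/|a_1|)$. By \eqref{e:lin} we have $\sum_{1\le k\le\varepsilon q}|a_k|r^k\le R$, so $\widehat F_q(P)\le qr^{-q}$. Hence
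\[
F_q(P)^2\le e^{o(q)}B^{2q}\max(M,u_*/100)^q\qquad\text{on }\cB.
\]
The function $h(y)=pq\log y-y$ attains its maximum $h_*$ over $(0,\tau]$ at $pu_*$, and
\[
B^{2pq}e^{h_*}=e^{o(q)}(p^{q/2}w_q)^{2p}.
\]
On $(0,\tau+\tau^{2/3}]$ we have $h\le h_*+o(q)$, and $h\le h_*-cq$ outside $[u_*/2,6q]$. Also $pq\log(u_*/100)\le h_*-cq$. Integrating against \eqref{e:tail} with $\eta$ small, we gain a factor $e^{-cq}$ on the event that the third condition in \eqref{e:core} fails. Where the first or second fails, \eqref{e:M} improves the tail \eqref{e:tail} to $Ce^{-(1+c)y}$. This again gains $e^{-cq}$, now on $M\ge u_*/2$.

The event $\cB^c$ is handled by Cauchy--Schwarz and the crude bound $\|F_q(P)\|_{4p}\le(Cq)^q$, which follows from \eqref{e:faa} and H\"older's inequality. Altogether,
\[
\|F_q(P)\one_{T\setminus\cC}\|_{2p}\le Ce^{-cq}p^{q/2}w_q.
\]
The only other part of $\cE$ is $\sigma'(a_0)a_q\one_\cC$. It satisfies the same bound once {\bf(2)} is known. This will complete {\bf(1)}.

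\smallskip
\emph{Step 4: residues.} On $\cC$, the substitution $w=P(t)$ gives
\[
qF_q(P)=\operatorname*{Res}_{t=0}\frac{\sigma'(P(t))P'(t)}{t^q}=\operatorname*{Res}_{w=a_0}\frac{\sigma'(w)}{t(w)^q}
=\frac1{2\pi\ii}\oint_{|w|=\rho_1}\frac{\sigma'(w)}{t(w)^q}\,dw-2\,\mathrm{Re}\operatorname*{Res}_{w=\ii\rho}\frac{\sigma'(w)}{t(w)^q}.
\]
By \eqref{e:inv} and the choice of $\varphi_0$, we have $|t(w)|\ge(1+c)|\zeta|$ on the circle. The integral is thus $O(e^{-cq}|\zeta|^{-q})$. Near $\ii\rho$, \eqref{e:inv} and Cauchy's estimates give $t'/t=(w-a_0)^{-1}+O(\delta_q)$, with bounded derivatives. So the $j$-th derivative of $t^{-q}$ at $\ii\rho$ is $(1+o(1))(-q/(\ii\rho-a_0))^j\zeta^{-q}$. As the pole has order $m$, we obtain
\begin{equation}\label{e:res}
F_q(P)=q^{m-2}|\zeta|^{-q}\Big(\mathrm{Re}\big(\kappa e^{-\ii q\arg\zeta}\big)+O(|\varphi|)+o(1)\Big),
\end{equation}
where $\kappa\ne0$ depends only on $\sigma$. Let $J$ be the square of the bracket. Since $|\zeta|^{-2}=B^2u$, this proves the formula for $G^2$.

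\smallskip
\emph{Step 5: the law of $\zeta$.} We may assume $\nu_\ell=\nu_*$. For $t=t_1+\ii t_2\in\Omega$ put $X=\mathrm{Re}\,P(t)$ and $Y=\mathrm{Im}\,P(t)/t_2$. With errors measured in $L^2$, and summed as in \eqref{e:lin},
\[
X=a_0+a_1t_1-a_2t_2^2+O(t_1^2+|t|^3),\qquad Y=a_1+2a_2t_1-a_3t_2^2+O(t_1^2+|t|^3),
\]
and $P'(t)=Y+O(|t|)$. Since $q^{-2}=O(|t|^4)$, admissibility gives $\Var X=K^{(\ell)}_{00}+o(1)$ and
\[
\nu(t):=\Var(Y\mid X)=\nu_*\big(1+\alpha t_1+\alpha't_2^2+O(t_1^2+|t|^3)\big),
\]
where $\alpha,\alpha'$ depend only on $K^{(\ell)}$.

Thus $P$ is a smooth Gaussian field from $\R^2$ to $\R^2$ with non-degenerate values on $\Omega$ and Jacobian $|P'|^2$. The Kac--Rice formula \cite[Theorem 6.2 and Proposition 6.5]{AW} states that the solutions of $P(t)=\ii\rho$ have intensity $\E[|P'(t)|^2\mid P(t)=\ii\rho]$ times the density of $P(t)$ at $\ii\rho$. The conditioning is $(X,Y)=(0,\rho/t_2)$, so the intensity equals
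\[
(1+o(1))\,\frac{\rho^2}{t_2^2}\cdot\frac1{2\pi|t_2|(K^{(\ell)}_{00}\nu_*)^{1/2}}\exp\Big(-\frac{\rho^2}{2t_2^2\nu(t)}\Big),
\]
where
\[
\frac{\rho^2}{2t_2^2\nu(t)}=u+u\tan^2\varphi-\frac{\alpha\sqrt u\sin\varphi}{B\cos^2\varphi}-\frac{\alpha'}{B^2}+O(\varphi^2+q^{-1/2}).
\]
Set $s=\varphi\sqrt u$. Then $dt_1dt_2=du\,ds/(2B^2u^{5/2})$ and $|t_2|^{-3}=B^3u^{3/2}/\cos^3\varphi$. On each half of $\Omega$ the intensity is therefore $f(u,s)u^{-1}e^{-u}du\,ds$, where
\[
f(u,s)\le Ce^{-s^2/2},\qquad f(u,s)\to c\,e^{-s^2+\alpha s/B}
\]
for each $s$, uniformly in $u$.

There is at most one solution in $\Omega$ on $\cB$, and there are at most $q$ on $\cB^c$. Hence the law of $\zeta$ on $\cC$ is dominated by the intensity measure, and differs from it by a mass of at most $q\PP(\cB^c)$. This proves {\bf(2)}.

Finally, $q\arg\zeta=\pm(q\pi/2-sq/\sqrt u)$, and $q/\sqrt u\to\infty$ uniformly. By the Riemann--Lebesgue lemma in the variable $s$, this phase is asymptotically uniform modulo $2\pi$, uniformly in $u$. The errors in \eqref{e:res} contribute $o(1)\|g(u,\cdot)\|_{BL}$ after integration in $s$. This proves {\bf(3)}, with $J_\infty=|\kappa|^2\cos^2\vartheta$ for a uniform angle $\vartheta$.
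\end{proof}

We record some consequences. Taking $g(y,j)=y^qj\one_{y\le\tau}$ in {\bf(3)} gives
\begin{equation}\label{e:G2}
\E[G^2;u\le\tau]=(c_\ell\,\E J_\infty+o(1))\,w_q^2 .
\end{equation}
Suppose that $\tau=\infty$, $\nu_\ell=\nu_*$ and $p\in(1,3]$. Taking $g(y,j)=y^{pq}j^p$ and using {\bf(1)} gives, for some real $\alpha_p$,
\begin{equation}\label{e:Lp}
\|F_q(a)\|_{2p}\asymp q^{m-2}B^qI_{pq-1}^{1/(2p)}\asymp q^{\alpha_p}p^{q/2}\omega_q .
\end{equation}
Lastly, regressing $a_q$ on $a_0$ and using $\PP(\cC)\to0$,
\begin{equation}\label{e:inh}
\begin{aligned}
C_W\E[\sigma'(a_0)^2a_q^2;\cC^c]&=(\chi_\ell+o(1))S_{qq}+O(S_{0q}^2),\\
\E[\sigma(a_0)\sigma'(a_0)a_q;\cC^c]&=O(|S_{0q}|)+o\big(\sqrt{S_{qq}}\big).
\end{aligned}
\end{equation}

\section{Proof of the main results}\label{s:proofs}

We take $\tau=\infty$ everywhere except in \S\ref{s:limit}.

\subsection{Proof of Theorem \ref{t:var}}
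We show by induction on $\ell$ that
\begin{equation}\label{e:K}
K^{(\ell)}_{qq}=(k_\ell+o(1))w_q^2,\qquad K_{0q}^{(\ell)}=o(w_q),
\end{equation}
where $k_1=0$ and $k_{\ell+1}=\chi_\ell k_\ell+C_Wc_\ell\,\E J_\infty$. The case $\ell=1$ is trivial. If \eqref{e:K} holds for $\ell$, then $K^{(\ell)}$ is admissible, and Proposition \ref{p:neuron} gives $\|\cE\|_2=o(w_q)$. The other two terms in \eqref{e:dec} have disjoint supports, so \eqref{e:G2} and \eqref{e:inh} give the first relation for $\ell+1$. The second follows from \eqref{e:inh} and
\[
|\E[\sigma(a_0)G]|\le\|\sigma(a_0)\one_\cC\|_2\|G\|_2=o(w_q).
\]
Some $c_\ell$ is positive, so $k_{L+1}>0$. Since $w_q^2=q^{2m-4}B^{2q}(q-1)!$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{t:rate}}
Restrict all matrices to indices at most $q$, and set
\[
\|\Delta\|=\max_{i,k\le q}\frac{|\Delta_{ik}|}{\omega_i\omega_k},\qquad \Delta^{(\ell)}=S^{(\ell)}-K^{(\ell)},\qquad \epsilon_p=n^{1-p}p^{pq}.
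\]
We write $X\lesssim Y$ if $X\le C_\eta e^{\eta q}Y$ for every $\eta>0$. Let $\cK_\ell$ be the convex set of covariance matrices with $\|S-K^{(\ell)}\|\le q^{-3}$. By \eqref{e:K}, for $\ell\le L$ and $q\ge q_0$ its elements are admissible. Let $D_\ell$ be the derivative of $\Phi$ at $K^{(\ell)}$, given by the interpolation formula below. Define
\[
\cG_\ell=\{S^{(j)}\in\cK_j\text{ for all }j\le\ell\},\qquad \Xi_\ell=\big(S^{(\ell+1)}-\Phi(S^{(\ell)})\big)\one_{\cG_\ell},\qquad X=\sum_{\ell=1}^LD_L\cdots D_{\ell+1}\Xi_\ell .
\]
The $\Xi_\ell$ are martingale differences for $(\cF^{(\ell)})$, so $\E X=0$.

\begin{lemma}\label{l:linear}
Let $\cG=\cG_{L+1}$. For $q\ge q_0$, $p\in[1,2]$ and $\ell\le L+1$,
\[
\PP(\cG^c)+\E[\|\Delta^{(\ell)}\|^2;\cG]+\E\|\Delta^{(L+1)}\one_\cG-X\|\lesssim\epsilon_p .
\]
\end{lemma}

\begin{proof}
Let $S=K^{(\ell)}+\Delta\in\cK_\ell$. By Gaussian interpolation, the $r$-th derivative of $s\mapsto\Phi(K^{(\ell)}+s\Delta)_{ik}$ is
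\[
C_W\,\E_{a\sim\mathcal N(0,K^{(\ell)}+s\Delta)}\Big[\Big(\tfrac12\sum_{j,j'}\Delta_{jj'}\partial_{a_j}\partial_{a_{j'}}\Big)^r(F_iF_k)\Big].
\]
Moreover $\partial_{a_{j_1}}\cdots\partial_{a_{j_d}}F_k=[t^{k-j_1-\dots-j_d}]\sigma^{(d)}(a(t))$. For $r=1,2$, Lemma \ref{l:maj} and $\omega_i\omega_j\le\omega_{i+j}$ now yield
\[
\|D_\ell\Delta\|\lesssim\|\Delta\|,\qquad\|\Phi(S)-K^{(\ell+1)}-D_\ell\Delta\|\lesssim\|\Delta\|^2,
\]
the first bound being valid for every symmetric $\Delta$. Hence
\begin{equation}\label{e:step}
\|\Delta^{(\ell+1)}-\Xi_\ell-D_\ell\Delta^{(\ell)}\|\lesssim\|\Delta^{(\ell)}\|^2\qquad\text{on }\cG_\ell .
\end{equation}
The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum Y_j|^p\le2\sum\E|Y_j|^p$ for independent centered variables and $1\le p\le2$. Since $\|F_iF_k\|_p\lesssim p^q\omega_i\omega_k$ by Lemma \ref{l:maj}, it gives $\E\|\Xi_\ell\|^p\lesssim\epsilon_p$.

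On $\cG_\ell$ we have $\|\Delta^{(\ell)}\|\le1$, so \eqref{e:step} gives inductively $\E[\|\Delta^{(\ell+1)}\|^p;\cG_\ell]\lesssim\epsilon_p$. This bounds the second term in the statement and, by Markov's inequality, the first. For the third, iterate \eqref{e:step} on $\cG$, and note that $\E[\|X\|;\cG^c]\lesssim\epsilon_p^{1/p}\epsilon_p^{1-1/p}$ by H\"older's inequality.
\end{proof}

Given $\cF^{(L)}$, the variable $Z_{q,1}$ is Gaussian with variance $A=S^{(L+1)}_{qq}/K^{(L+1)}_{qq}$. Also $\omega_q^2\lesssim K_{qq}^{(L+1)}$ by \eqref{e:K}. Point {\bf(1)} thus follows from Lemmas \ref{l:mix} and \ref{l:linear}, the latter applied at order $q_0$ if $q<q_0$. It implies the upper bound in {\bf(2)}. We turn to the lower bound, writing $\gamma=\gamma(\theta)$.

\smallskip
\emph{Step 1: isolating one layer.} Let $d$ be the total variation distance from $Z_{q,1}$ to a centered Gaussian. As in \cite{FHMNP}, we test with cosines. The quantity
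\[
\E\cos(2Z_{q,1})-\big(\E\cos(\sqrt2Z_{q,1})\big)^2=\Var(e^{-A})
\]
vanishes for centered Gaussians, so $\Var(e^{-A})\le6d$. Write $X_{qq}/K_{qq}^{(L+1)}=Y'+Y''$ with $Y'=1-e^{1-A}$. Then $\Var\,Y'\le Cd$. Since $Y'$ is bounded and $|Y'-(A-1)|\le C(A-1)^2$, Lemma \ref{l:linear} gives $\E|Y''|\le n^{-\gamma+o(1)}$.

Fix $\ell$ with $\nu_\ell=\nu_*$, and let $\Lambda(\Delta)=(D_L\cdots D_{\ell+1}\Delta)_{qq}/K^{(L+1)}_{qq}$. The operator $\E[\,\cdot\mid\cF^{(\ell)}]-\E[\,\cdot\mid\cF^{(\ell-1)}]$ maps $Y'+Y''$ to $\Lambda(\Xi_\ell)$. From $1-\cos(y+y')\le y^2/2+|y'|$ we get, for every $\delta>0$,
\begin{equation}\label{e:cos}
\E\big[1-\cos(\Lambda(\Xi_\ell)/\delta)\big]\le Cd\,\delta^{-2}+n^{-\gamma+o(1)}\delta^{-1}.
\end{equation}
On $\cG_\ell$ and given $\cF^{(\ell-1)}$, the variable $\Lambda(\Xi_\ell)$ is the centered average of $n$ independent copies of $\Psi=C_W\Lambda\big((F_i(a)F_k(a))_{i,k}\big)$, with $a\sim\mathcal N(0,S^{(\ell)})$.

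\smallskip
\emph{Step 2: moments of $\Psi$.} Clearly $\E|\Psi|\lesssim1$. We claim that, uniformly over $S^{(\ell)}\in\cK_\ell$,
\begin{equation}\label{e:mom}
q^{-1}\log\E|\Psi|^p\to p\log p,\qquad1<p\le3 .
\end{equation}
Identify a matrix with the series $\Delta(s,t)=\sum\Delta_{ik}s^it^k$. The interpolation formula reads
\[
D_j\Delta=U(s,t)\Delta(s,t)+U'(s,t)\Delta(s,s)+U'(t,s)\Delta(t,t),
\]
where $U=C_W\E[\sigma'(a(s))\sigma'(a(t))]$ and $U'=\frac12C_W\E[\sigma''(a(s))\sigma(a(t))]$ under $K^{(j)}$. By Lemma \ref{l:maj}, their coefficients are at most $C_\eta e^{\eta(i+k)}\omega_i\omega_k$ for every $\eta$. This property is preserved by products and by restriction to the diagonal. So $D_L\cdots D_{\ell+1}$ has the same form, with new series $U,U'$ obeying the same bounds and $U_{00}=\chi_{\ell+1}\cdots\chi_L>0$. Thus
\[
\frac{K^{(L+1)}_{qq}}{C_W}\,\Psi=\sum_{i,k=0}^qU_{ik}F_{q-i}F_{q-k}+2\sum_{i=0}^qU'_{iq}\sum_{j=0}^{q-i}F_jF_{q-i-j}.
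\]
By Lemma \ref{l:maj}, the second sum has $L^p$ norm $\lesssim p^{q/2}\omega_q^2$. By \eqref{e:Lp}, this is $o(\|F_q\|_{2p}^2)$. For the first sum, \eqref{e:Lp} and dominated convergence give, when $e^\eta<\sqrt p$,
\[
\sum_{i=1}^qe^{\eta i}\omega_i\frac{\|F_{q-i}\|_{2p}}{\|F_q\|_{2p}}\le C\sum_{i=1}^q(i+1)^{|\alpha_p|}\Big(\frac{e^\eta}{\sqrt p}\Big)^i\binom qi^{-1/2}\to0 .
\]
Hence the term $U_{00}F_q^2$ dominates in $L^p$, and \eqref{e:mom} follows.

\smallskip
\emph{Step 3: conclusion.} Fix $p\in(1,2]$ and tilt the law of $\Psi$ by $|\Psi|^p$. By \eqref{e:mom} and Markov's inequality, $q^{-1}\log|\Psi|$ then concentrates at $(p\log p)'=1+\log p$. Undoing the tilt, we find that $|\Psi|=(ep)^qe^{o(q)}$ with probability at least $e^{-pq+o(q)}$. An independent copy $\Psi'$ satisfies $|\Psi'|\le e^{o(q)}$ with probability at least $1/2$.

Take $\delta=n^{-\varepsilon}$ with $0<\varepsilon<1-\theta(1+\log p)$. On the two events just described, $|\Psi-\Psi'|\le n\delta$ for large $n$. Therefore
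\[
\Upsilon:=n\,\E\Big[1-\cos\frac{\Psi-\Psi'}{n\delta}\Big]\ge n^{2\varepsilon-\gamma_p+o(1)},\qquad\gamma_p:=1+\theta p-2\theta(1+\log p).
\]
On $\cG_\ell$, whose probability tends to $1$, the conditional expectation of $1-\cos(\Lambda(\Xi_\ell)/\delta)$ is at least $1-|\E e^{\ii\Psi/(n\delta)}|^n\ge c\min(1,\Upsilon)$. Comparing with \eqref{e:cos}, we conclude that $d\ge n^{-\gamma_p+o(1)}$ provided $\varepsilon>0$ can be chosen with
\begin{equation}\label{e:eps}
\gamma_p-\gamma<\varepsilon<\min\big(1-\theta(1+\log p),\ \gamma_p/2\big).
\end{equation}
If $\theta(1+\log2)<1$, take $p=2$, for which $\gamma_p=\gamma$. Otherwise let $p_*=e^{1/\theta-1}\in(1,2]$ and $1<p<p_*$. Then
\[
1-\theta(1+\log p)=\theta\log\frac{p_*}p,\qquad \gamma_p-\gamma=2\theta\log\frac{p_*}p-\theta(p_*-p)<\theta\log\frac{p_*}p .
\]
So \eqref{e:eps} can be met for $p$ close to $p_*$, and $\gamma_p\to\gamma$ as $p\uparrow p_*$. \qed

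\subsection{Proof of Theorem \ref{t:limit}}\label{s:limit}
In Steps 1--3 we assume $q/\log n\to\theta<\infty$. We set
\[
\tau=\tau_n,\qquad\Theta=\theta+2,\qquad Q=\lfloor\Theta\tau\rfloor,\qquad\beta=\frac1{2\Theta}.
\]
Since $I_{q-1}/(q-1)!=\varpi_{n,q}$, relation \eqref{e:K} now reads
\begin{equation}\label{e:norm}
\varpi_{n,q}K^{(L+1)}_{qq}\sim k_{L+1}w_q^2 .
\end{equation}
Write $\langle\cdot\rangle$ for the average over the $n$ neurons of layer $\ell$. At order $k\le Q$, formula \eqref{e:dec} becomes
\begin{equation}\label{e:pi}
\frac{G^2}{nw_k^2}=\pi_k\Big(\frac u\tau\Big)^kJ\one_\cC,\qquad \frac1{\pi_k}:=\frac{nI_{k-1}}{\tau^k}=\int_0^\tau\Big(1-\frac h\tau\Big)^{k-1}e^h\,dh\ge c .
\end{equation}
For an admissible covariance, subadditivity of $y^\beta$ and Proposition \ref{p:neuron}{\bf(2)} give
\begin{equation}\label{e:big}
\E\big[\langle G^2\one_{u>\tau}/w_k^2\rangle^\beta\big]\le C\pi_k^\beta\int_0^\infty e^{\beta\Theta h-h}\,dh\le C\pi_k^\beta .
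\end{equation}

\smallskip
\emph{Step 1: admissibility.} We claim that for each $\ell\le L$ and $\delta>0$ there are constants $C,H$ and events $\mathcal A_\ell\in\cF^{(\ell-1)}$, of probability at least $1-\delta$ for large $n$, on which $S^{(\ell)}$ is $(Q,\tau)$-admissible and such that
\begin{equation}\label{e:frac}
\E\big[(S^{(\ell)}_{kk}/w_k^2)^\beta;\mathcal A_\ell\big]\le C,\qquad1\le k\le Q .
\end{equation}
This is trivial for $\ell=1$. Assume it for $\ell$. On $\mathcal A_\ell$, \eqref{e:M} bounds the conditional probability of $T^c$ by $\exp(-\tau-\tau^{2/3}+O(\sqrt\tau))=o(1/n)$. So we lose probability $o(1)$ by passing to the event $\mathcal A'\subset\mathcal A_\ell$ on which $T$ holds for all $n$ neurons. On $\mathcal A'$, for $q_0\le k\le Q$,
\[
S^{(\ell+1)}_{kk}\le C\big(\langle G^2\one_{u>\tau}\rangle+\langle G^2\one_{u\le\tau}\rangle+\langle a_k^2\rangle+\langle\cE^2\one_T\rangle\big).
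\]
We bound the $\beta$-th moment of the first term by \eqref{e:big}, and use the conditional Jensen inequality for the others. The second is then controlled by \eqref{e:G2}, and the third by \eqref{e:frac}. For the fourth, Proposition \ref{p:neuron}{\bf(1)}, subadditivity of $y^{2\beta}$ and \eqref{e:frac} give
\begin{equation}\label{e:err}
\E\big[\langle\cE^2\one_T/w_k^2\rangle^\beta;\mathcal A_\ell\big]\le Ck^{-\beta}.
\end{equation}
Lemma \ref{l:maj} covers $k<q_0$. This proves \eqref{e:frac} for $\ell+1$ on $\mathcal A'$.

By Markov's inequality and a union bound, $S_{kk}^{(\ell+1)}\le H'k^{2/\beta}w_k^2$ for all $1\le k\le Q$, outside a subset of $\mathcal A'$ of probability $C(H')^{-\beta}$. The entries with indices at most $3$ are within $O_\PP(n^{-1/2})$ of their limits, by Lemma \ref{l:linear} at a fixed order. Removing these exceptional events defines $\mathcal A_{\ell+1}$. As $\delta$ was arbitrary, the claim follows.

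\smallskip
\emph{Step 2: a linear recursion.} At order $q$, put $Y_\ell=\langle G^2\rangle/w_q^2$ on $\mathcal A_\ell$. These variables are tight by \eqref{e:G2} and \eqref{e:big}. We show inductively that
\begin{equation}\label{e:linrec}
\frac{S^{(\ell+1)}_{qq}}{w_q^2}=\chi_\ell\frac{S^{(\ell)}_{qq}}{w_q^2}+C_WY_\ell+o_\PP(1),\qquad \frac{S^{(\ell+1)}_{0q}}{w_q}=o_\PP(1).
\end{equation}
Insert \eqref{e:dec} into \eqref{e:rec}. Terms containing $\cE$ are negligible, by \eqref{e:err} and Cauchy--Schwarz. The other two terms of \eqref{e:dec} have disjoint supports. The averages $\langle\sigma'(a_0)^2a_q^2\one_{\cC^c}\rangle$ and $\langle\sigma(a_0)\sigma'(a_0)a_q\one_{\cC^c}\rangle$ have conditional variances $O((S^{(\ell)}_{qq})^2/n)$ and $O(S^{(\ell)}_{qq}/n)$, so they may be replaced by their means \eqref{e:inh}. Finally,
\[
|\langle\sigma(a_0)G\rangle|\le\langle\sigma(a_0)^2\one_\cC\rangle^{1/2}\langle G^2\rangle^{1/2}=o_\PP(w_q).
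\]
This proves \eqref{e:linrec}.

\smallskip
\emph{Step 3: the limit of $Y_\ell$.} We work conditionally on $\cF^{(\ell-1)}$, uniformly on $\mathcal A_\ell$.

If $\theta\le1$, Fatou's lemma in \eqref{e:pi} gives $\pi_q\to0$. By \eqref{e:big}, the neurons with $u>\tau$ are negligible. The contribution of the others has mean $c_\ell\E J_\infty+o(1)$ by \eqref{e:G2}. Its variance is $O(\pi_q)$, since each summand is at most $C\pi_q$. So \eqref{e:linrec} gives $S_{qq}^{(L+1)}/w_q^2\to k_{L+1}$ in probability. With \eqref{e:norm}, this proves {\bf(1)}.

If $\theta>1$, then $\pi_q\to\theta-1$. Write $u=\tau+h$ and recall that $ne^{-\tau}/\tau=1$. For $\xi\ge0$ we obtain
\[
n\,\E\Big[1-e^{-\xi G^2/(nw_q^2)}\Big]\to c_\ell\int_\R\E\Big[1-e^{-\xi(\theta-1)J_\infty e^{\theta h}}\Big]e^{-h}\,dh=c_\ell\,C_\theta\,\xi^{1/\theta},
\]
with $C_\theta\in(0,\infty)$. Indeed, Proposition \ref{p:neuron}{\bf(3)} applies on $|h|\le h_0$, and by Proposition \ref{p:neuron}{\bf(2)} the region $|h|>h_0$ contributes $O(e^{-ch_0})$.

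Thus the conditional Laplace transform of $Y_\ell$ tends to the deterministic limit $\exp(-c_\ell C_\theta\xi^{1/\theta})$. Conditioning successively in \eqref{e:linrec}, we see that $S^{(L+1)}_{qq}/w_q^2$ converges in law, with limiting Laplace transform $\exp(-c\,\xi^{1/\theta})$ for some $c>0$. Since
\[
\E\, e^{\ii\langle\xi,Z_q\rangle/\sqrt{\varpi_{n,q}}}=\E\exp\Big(-\frac{|\xi|^2S^{(L+1)}_{qq}}{2\varpi_{n,q}K^{(L+1)}_{qq}}\Big),\qquad\xi\in\R^{n_{L+1}},
\]
Point {\bf(2)} follows from \eqref{e:norm}.

\smallskip
\emph{Step 4: the window.} Along subsequences we may assume $q/\log n\to\theta\in[0,\infty]$. The CLT for Poisson variables gives $\varpi_{n,q}\to\PP(N>s)$. So {\bf(3)} follows from {\bf(1)} and {\bf(2)} when $\theta<\infty$.

For $\theta=\infty$, put $N_\ell(r)=\sum_{k\ge1}(S_{kk}^{(\ell)})^{1/2}r^{k-1}$ and $|a|_r=\sum_{k\ge1}|a_k|r^{k-1}$. We claim that $N_\ell(r)\le C$ for $r=c/\sqrt{\log n}$, with probability arbitrarily close to $1$ for suitable $c,C$. This is clear for $\ell=1$. If it holds for $\ell$, Minkowski's inequality bounds the conditional $L^j$ norms of $|a|_r$ by $C\sqrt j$. Hence, with probability close to $1$, all $n$ neurons satisfy $|a|_r\le C\sqrt{\log n}$, and $\langle|a|_r^2\rangle\le C$.

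After decreasing $c$, all neurons satisfy $r|a|_r\le\rho/2$. Then \eqref{e:faa} and Definition \ref{d:sigma}(a) give $\sum_{k\ge1}|F_k(a)|r^{k-1}\le C|a|_r$. So $S_{kk}^{(\ell+1)}r^{2k-2}\le C$ for all $k\ge1$, and $N_{\ell+1}(r/2)\le C$, as claimed. It follows that $S^{(L+1)}_{qq}\le(C\log n)^q$, whereas $K^{(L+1)}_{qq}\ge(cq)^q$. Therefore $Z_q\to0$ in probability. \qed

\subsection{Proof of Theorem \ref{t:jet}}
We need a quantitative form of non-degeneracy.

\begin{lemma}\label{l:eig}
For $q\ge1$, the smallest eigenvalue of $\big(K^{(L+1)}_{ik}/(\omega_i\omega_k)\big)_{0\le i,k\le q}$ is at least $C^{-q}$.
\end{lemma}

\begin{proof}
Let $(y_k)_{k\le q}$ be a real unit vector, and define $\cL(f)=\sum_{k\le q}y_k\omega_k^{-1}[t^k]f$. Take $a\sim\mathcal N(0,K^{(L)})$, truncated at degree $q$. It suffices to show that $\epsilon:=\|\cL(\sigma\circ a)\|_2\ge C^{-q}$.

By Gaussian regression, $a(t)=a_0g(t)+\tilde ah(t)+a^\perp(t)$, where $a_0,\tilde a,a^\perp$ are independent. Here $g,h$ are deterministic polynomials with $g(0)=h'(0)=1$ and $h(0)=0$. By \eqref{e:K}, their $k$-th coefficients are at most $(C\sqrt k)^k$. So $|g-1|\le\frac1{10}$ and $|h'-1|\le\frac1{10}$ on the disc $\mathbb D=\{|t|\le c/\sqrt q\}$, for $c$ small. By Cauchy's estimates, $|\cL(f)|\le C^q\sup_{\mathbb D}|f|$ for holomorphic $f$.

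Given $a_0=y$, the variable $\cL(\sigma\circ a)$ is a polynomial of degree at most $q$ in at most $q$ independent standard Gaussians, the first being $\tilde a/\sqrt{\nu_L}$. The coefficient of the monomial $\tilde a^j$ is $\cL(\sigma_j(yg)h^j)$. The orthonormal Hermite expansion has at most $4^q$ terms. In the $k$-th orthonormal Hermite polynomial, the coefficient of degree $j$ is at most $2^{k/2}/\sqrt{j!}$, and the constant term is at most $1$. Consequently the functions
\[
\psi_j(y)=q^{j/2}\cL\big(\sigma_j(yg)h^j\big),\qquad0\le j\le q,
\]
have norm at most $C^q\epsilon$ in $L^2([-\rho/4,\rho/4])$. They are also holomorphic and bounded by $C^q$ on $|y|\le\rho/2$. For each fixed $i$, Cauchy's estimates and the interpolation inequality $\|\psi\|_{C^i}\le C\|\psi\|_{L^2}^{1/2}\|\psi\|_{H^{2i+2}}^{1/2}$ then give
\[
q^{j/2}\,|\sigma_{i+j}(0)|\,|\cL(g^ih^j)|\le|\psi_j^{(i)}(0)|\le C^q\sqrt\epsilon .
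\]
Definition \ref{d:sigma}(b) gives, as in \eqref{e:res}, $\sigma_k(0)=k^{m-2}\rho^{-k}(\mathrm{Re}(\kappa\,\ii^{-k})+o(1))$. So there is $i_0$ with $|\sigma_k(0)|\ge C^{-k}$ for $k=i_0,i_0+2,\dots$. We conclude that
\begin{equation}\label{e:par}
|\cL(g^{i_0}h^j)|\le C^qq^{-j/2}\sqrt\epsilon\quad(j\text{ even}),\qquad|\cL(g^{i_0+1}h^j)|\le C^qq^{-j/2}\sqrt\epsilon\quad(j\text{ odd}).
\end{equation}
The left-hand sides vanish for $j>q$.

Use $w=h(t)$ as a coordinate on $|w|\le c/(2\sqrt q)$, and let the subscripts $\mathrm e,\mathrm o$ denote even and odd parts in $w$. Fix $k\le q$ and put $f=t^kg^{-i_0}$. The function $f_1=f_{\mathrm o}/g_{\mathrm e}$ is odd, the function $f_0=f_{\mathrm e}-g_{\mathrm o}f_1$ is even, and
\[
t^k=g^{i_0}f_0(h)+g^{i_0+1}f_1(h).
\]
Both $f_0$ and $f_1$ are bounded by $Cq^{-k/2}$, so their $j$-th Taylor coefficients are at most $Cq^{-k/2}(C\sqrt q)^j$. By \eqref{e:par}, $|y_k|=\omega_k|\cL(t^k)|\le C^q\sqrt\epsilon$ for every $k\le q$. Since $(y_k)$ is a unit vector, $\epsilon\ge C^{-q}$.
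\end{proof}

Given $\cF^{(L)}$, the vectors of Taylor coefficients of the $n_{L+1}$ outputs are independent with law $\mathcal N(0,S^{(L+1)})$. Whiten them with respect to $K^{(L+1)}$. By Lemma \ref{l:eig}, whitening sends any matrix $\Delta$ to one of Hilbert--Schmidt norm at most $C^q\|\Delta\|$. Point {\bf(1)} now follows from Lemma \ref{l:mix} and Lemma \ref{l:linear} with $p=2$. Orders below $q_0$ are marginals of order $q_0$.

For Point {\bf(2)}, Theorem \ref{t:limit}{\bf(3)} provides $\delta_n\to0$ with $\PP(|Z_{q,1}|<\delta_n)\to1$, while $\PP(|N|\le\delta_n)\to0$. This proves the first assertion. For fixed $n$, the finite difference
\[
\varsigma_q^{-1}h^{-q}\sum_{j=0}^q(-1)^{q-j}\binom qjf(x+jhv)
\]
converges almost surely to $\varsigma_q^{-1}V^qf(x)$ as $h\to0$, both for $f=z_1^{(L+1)}$ and for $f=\Gamma_1^{(L+1)}$. The set of value vectors for which its modulus is less than $\delta_n$ is convex. Choosing $h_n$ small enough proves the second assertion. \qed

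\end{document}
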